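# Minimax Complexity of Composite Optimization under Convex or Concave Gradient-Dependent Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex problems $\min f+h$ with $\|\nabla^2 f\|\le\ell(\|\nabla f\|)$. A method knows $\ell$, a bound $R$ on the distance to a solution, and a bound $\tau$ on $\|\nabla f\|$ there. It may query $f$ anywhere, and its proximal calls to $h$ are not counted. For every convex or concave $\ell$, we determine the dimension-free minimax complexity at every accuracy $\varepsilon$, for deterministic and randomized methods. The two bounds differ by a factor $O(\kappa^2)$, where $\kappa=\ell(2\tau)/\ell(\tau)$. This factor is bounded if $\tau=0$, if $\ell$ is concave, or if $\ell$ is a power law with a fixed exponent.

For convex $\ell$ and $\varepsilon\le c\kappa^{-2}\ell(\tau)R^2$, the complexity is of order $R\sqrt{\ell(\tau)/\varepsilon}+B(R)$, with an explicit burn-in $B(R)$. For sublinear power laws, a single known linear constraint can make the problem polynomially harder than unconstrained minimization. Our upper bound holds for every continuous, positive, nondecreasing $\ell$, and involves neither the initial gap nor the initial gradient.

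**Keywords** composite optimization, generalized smoothness, minimax oracle complexity

## 1 Introduction

Consider

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),$$

with $f$ convex and $C^2$, and $h$ proper, closed and convex. When $\nabla f$ is Lipschitz, the term $h$ has no effect on the worst-case number of gradient calls (Beck & Teboulle, 2009; Nesterov, 2013). We ask what this number is under the weaker condition $\|\nabla^2f\|\le\ell(\|\nabla f\|)$.

Anonymous (2027) found its leading term as $\varepsilon\to0$. If $\|\nabla f(x^\star)\|\le\tau$, then $O(R\sqrt{\ell(\tau)/\varepsilon}+T_\ell)$ calls suffice, and the first term is necessary. The burn-in $T_\ell$ in that work depends on the initial gap, and for rapidly growing $\ell$ on the largest gradient in a ball. These quantities can be exponential in $R$, or unbounded over the class. The lower bound there uses quadratics, so it does not measure the cost of varying curvature.

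We determine the whole minimax quantity defined in that work, for convex or concave $\ell$. Put

$$\ell_\tau(s):=\ell(\tau+s),\qquad r(s):=\int_0^s\frac{du}{\ell_\tau(u)},\qquad \kappa:=\frac{\ell(2\tau)}{\ell(\tau)}.$$

The gradient cannot differ from $\nabla f(x^\star)$ by more than $s$ within distance $r(s)$ of $x^\star$. Let $s_\varepsilon$ solve $s\,r(s)=\varepsilon$, and let $r_\varepsilon:=r(s_\varepsilon)$. The answer is $1+N_{\rm near}+N_{\rm far}$, where

$$N_{\rm near}:=\min\left\{\frac{R^2}{r_\varepsilon^2},\ R\sqrt{\frac{\ell_\tau(s_\varepsilon)}{\varepsilon}}\right\},\qquad
N_{\rm far}:=\inf_{S\ge s_\varepsilon}\left\{\frac{R^2}{r(S)^2}+r(S)\int_{s_\varepsilon}^S\frac{\ell_\tau(s)}{s^2}\,ds\right\}.\tag{1}$$

Table 1: Terms added to $R\sqrt{L/\varepsilon}$ for $\ell(s)=L_0+L_1s^\beta$. Here $L=\ell(\tau)$, $\Delta_0$ is the initial gap, and $\varepsilon\le c_\beta LR^2$. Constants depend on $\beta$.

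| Work | Setting | Additional term | Matching lower bound |
|---|---|---|---|
| Tyurin (2026) | $h=0$, $\beta=1$ | $L_1R\log(\Delta_0/\varepsilon)$ | no |
| Rudomanov et al. (2026) | $h=0$, $\beta=1$, randomized | $L_1R$ | yes |
| Anonymous (2027) | composite, $\beta=1$, $L_1^2\varepsilon<L$ | $(1+L_1R)\log\big(2+\frac{\Delta_0(1+L_1R)^2}{LR^2}\big)$ | no |
| This paper | composite, $\beta<1$ | $R\,(L_1/\varepsilon^{1-\beta})^{1/(2-\beta)}$ | yes |
| This paper | composite, $\beta=1$ | $L_1R$ | yes |
| This paper | composite, $\beta>1$ | $R^2L_1^{2/\beta}L^{2-2/\beta}$ | yes |

**Contributions.** The following statements count calls to $f$, allow queries outside $\operatorname{dom}h$, and assume that the class parameters are known.

(1) For every $\ell$, a deterministic method uses $O(1+N_{\rm near}+N_{\rm far})$ gradients. In particular, acceleration is always possible after a burn-in at most quadratic in $R$.

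(2) If $s/\ell_\tau(s)$ is unimodal, a lower bound for randomized methods matches this within $O(\kappa^2)$. This covers every convex and every concave $\ell$.

(3) For convex $\ell$, we also determine the deterministic complexity of $\mu$-strongly convex problems, up to factors depending on $\kappa$. This requires $\mu\le\ell(\tau)/(5\kappa)$ and $\varepsilon\le c\kappa^{-2}\mu R^2$. The burn-in is the same as without strong convexity.

(4) For $\beta<1$ and small $L_0$, minimization over a known hyperplane is polynomially harder than unconstrained minimization, even when $\tau=0$. So the cost of a composite term is not captured by replacing $\ell(0)$ with $\ell(\tau)$.

**Related work.** The curvature condition comes from Zhang et al. (2020) and Li et al. (2023). Acceleration for $h=0$ was developed further by Gorbunov et al. (2025), Vankov et al. (2025) and Tyurin (2026). For $h=0$ and affine $\ell$, Rudomanov et al. (2026) identified the complexity without a bound on the initial gap. The lower bound $\Omega(L_1R)$ in that case is theirs. For composite problems, the closest work is Anonymous (2027), whose model and localization inequalities we use. Tyurin et al. (2026) also record a composite bound for affine $\ell$, with a gap-dependent logarithm.

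Our method uses the classical Lipschitz envelope of $h$ (Bauschke & Combettes, 2017) and the momentum damping of Carmon et al. (2022). Its treatment of very large gradients is related to the normalized gradient analysis in Vankov et al. (2025). Our lower bounds build on smoothed maxima (Guzmán & Nemirovski, 2015) and random rotations (Woodworth & Srebro, 2016).

## 2 Localization and an Exact Penalty

**Assumption 1.** The function $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ on $\mathbb R^d$. Some minimizer $x^\star$ of $F$ satisfies $\|x_0-x^\star\|\le R$ and $\|\nabla f(x^\star)\|\le\tau$.

A method knows $\ell,\tau,R,\varepsilon$. A counted call returns $f$ and $\nabla f$ at any point. After each call, the method may make finitely many evaluations of $\operatorname{prox}_{ah}$ with $a>0$, and it then names a candidate solution.

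Let $T_\varepsilon$ be the least number of calls within which some deterministic method names an $\varepsilon$-optimal candidate on every instance, in every dimension. Define $T^{\rm ran}_\varepsilon\le T_\varepsilon$ for randomized methods with success probability at least $1/2$. Define $T_{\varepsilon,\mu}$ for deterministic methods when $F$ is known to be $\mu$-strongly convex.

Write $V(p,q):=f(p)-f(q)-\langle\nabla f(q),p-q\rangle$ and

$$r_c(s):=\int_0^s\frac{du}{\ell(c+u)},\qquad P_c(s):=\int_0^sr_c(u)\,du,\qquad Q_c(s):=\int_0^s\frac{u\,du}{\ell(c+u)}.$$

The next inequalities are essentially Proposition 13 and Theorem 4 of Anonymous (2027). Their proofs, like all others, are in Appendix A.

**Lemma 2.** *Let $m=\|\nabla f(p)-\nabla f(q)\|$. Then $V(p,q)\ge P_c(m)$ if $c\ge\|\nabla f(p)\|$, and $V(p,q)\ge Q_c(m)$ if $c\ge\|\nabla f(q)\|$.*

We also use

$$\rho(s):=\frac{s}{\ell_\tau(s)},\qquad \gamma(S):=\inf_{s\ge S}\frac{\ell_\tau(s)}s,\qquad B(R):=\sup_{S>0}\min\left\{R\gamma(S),\frac{R^2}{r(S)^2}\right\}.\tag{2}$$

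The function $r=r_\tau$ is concave, and $\rho(s)\le r(s)\le s/\ell(\tau)$.

A subgradient of $h$ can cancel an arbitrarily large gradient of $f$. The curvature may then be large while little descent is available. To limit this cancellation, set

$$G:=\tau+s_\varepsilon/2,\qquad H(x):=\inf_y\{h(y)+G\|x-y\|\},\qquad F_G:=f+H.$$

If $\xi\in\partial h(y)$ and $\|\xi\|\le G$, then

$$H(p)\ge h(y)+\langle\xi,p-y\rangle\ \text{ for all }p,\qquad H(y)=h(y).\tag{3}$$

Taking $\xi=-\nabla f(x^\star)$ shows that the convex function $H$ is finite and that $\min F_G=F_G(x^\star)=F^\star$. Steps on $H$ can be computed from the oracle for $h$.

**Lemma 3.** *Given $w,g\in\mathbb R^d$ and $a,e>0$, finitely many proximal calls produce $u,\xi$ with $\|u-w\|\le a$, $\|\xi\|\le G$, and*

$$H(p)\ge H(u)+\langle\xi,p-u\rangle-e\ \text{ for all }p,\qquad \langle g+\xi,w-u\rangle\ge\tfrac a4\|g+\xi\|-e.$$

*Moreover, if $\|\xi\|<\tau+s_\varepsilon/4$, then $H(u)=h(u)$.*

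## 3 Acceleration without an Initial-Gap Bound

### 3.1 Convex objectives

Fix a cutoff $S\ge s_\varepsilon$ and define

$$s_j:=\frac{2^j\varepsilon}{r(S)},\qquad L_j:=\ell_\tau(\max\{s_\varepsilon,s_j\}),\qquad \alpha_j:=\frac{r(S)}{10s_j},\qquad \delta:=\frac{r(S)}{12800}.$$

Let $J\ge0$ be the largest index with $s_J\le S$. Each iteration selects a *level* $j$. Levels below $J$ use a curvature bound at the current point. Level $J$ uses only localization at $x^\star$, so it is available however large the current gradient is.

**Algorithm 1** Damped acceleration with an exact penalty

**Require:** $x_0,\ell,\tau,R,\varepsilon,S$

Set $A\leftarrow0$, $x\leftarrow x_0$, $z\leftarrow x_0$. For $k=0,1,\dots$:

1. Let $j$ be the least index below $J$ with $\|\nabla f(x)\|\le G+s_j/4$ and $A\ge5L_j\alpha_j^2$. If there is none, let $j=J$.
2. Set $\alpha\leftarrow\alpha_j$ and $w\leftarrow(Ax+\alpha z)/(A+\alpha)$.
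3. Obtain $u,\xi$ from Lemma 3 with $g=\nabla f(w)$, $a=\alpha\delta/(A+\alpha)$ and $e=\delta^2/(A+\alpha)$.
4. Set $v\leftarrow\nabla f(w)+\xi$, $q\leftarrow(\nabla f(u)-\nabla f(w))/2$ and $b\leftarrow\alpha(\|v\|+\|q\|)/\delta$.
5. If $\|\xi\|<\tau+s_\varepsilon/4$ and $(A+\alpha)\varepsilon\ge R^2+(k+b^2+5)\delta^2$, **return** $u$.
6. With $\lambda=1/(4\max\{b,80\})$, update
$$x\leftarrow\frac{(1-\lambda)Ax+\lambda(A+\alpha)u}{A+\lambda\alpha},\qquad z\leftarrow z-\lambda\alpha(v+q),\qquad A\leftarrow A+\lambda\alpha.$$

The analysis uses

$$\mathcal E:=A(F_G(x)-F^\star)+\tfrac12\|z-x^\star\|^2,\qquad W:=A\bar V(x)+\alpha\bar V(x^\star),$$

where $\bar V(p):=(V(p,u)+V(p,w))/2$. Call an iteration *quiet* if $b<80$ and $W<20\delta^2$.

**Lemma 4.** *A quiet iteration increases $A$ by $\alpha/320$ and increases $\mathcal E$ by at most $\delta^2/64$. Any other iteration decreases $\mathcal E$ by at least $\delta^2/64$. In both cases,*

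$$(A+\alpha)(F_G(u)-F^\star)\le\mathcal E+(b^2+5)\delta^2.$$

It therefore suffices to count quiet iterations. The penalty ensures that few of them have positive level.

**Lemma 5.** *A quiet iteration of level $j\ge1$ has $A<5L_{j-1}\alpha_{j-1}^2$. A quiet iteration of level $0$ has $\|\xi\|<\tau+s_\varepsilon/4$.*

**Theorem 6.** *Under Assumption 1, Algorithm 1 returns $u$ with $F(u)-F^\star\le\varepsilon$ after*

$$O\left(1+\frac{R^2}{r(S)^2}+\Sigma(S)\right)\ \text{ gradient calls},\qquad \Sigma(S):=r(S)\sum_{j<J}\frac{L_j}{s_j}.$$

*Consequently, $T_\varepsilon=O(1+N_{\rm near}+N_{\rm far})$. The constants are universal.*

**Corollary 7.** *For every $\ell$, if $\bar s>0$ and $\ell(\tau+\bar s)\le2\ell(\tau)$, then*

$$T_\varepsilon=O\left(1+R\sqrt{\ell(\tau)/\varepsilon}+(R\ell(\tau)/\bar s)^2\right).$$

*If $\ell$ is convex, then $T_\varepsilon=O(1+R\sqrt{\ell(\tau)/\varepsilon}+B(R))$.*

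### 3.2 Strongly convex objectives

Restarting multiplies the burn-in by only a constant.

**Theorem 8.** *If $\ell$ is convex and $\varepsilon\le\mu R^2/4$, then*

$$T_{\varepsilon,\mu}=O\left(\big(1+\sqrt{\ell(\tau)/\mu}\big)\log(\mu R^2/\varepsilon)+B(R)\right).$$

*For arbitrary $\ell$, the same bound holds with $(R\ell(\tau)/\bar s)^2$ in place of $B(R)$.*

## 4 Oracle Complexity Lower Bounds

We use three families of instances. In the first, a constraint keeps the gradient of $f$ large while the feasible slope is small. The other two force a method through many gradient scales, where $\rho$ increases and where it is bounded, respectively. From here on, $c>0$ denotes a sufficiently small universal constant.

**Proposition 9.** *Let $N>0$ and $D=R/\sqrt N$. Then $1+T^{\rm ran}_\varepsilon\ge c\kappa^{-2}N$ in each of the following cases.*

*(a) $\rho$ is nondecreasing on $(0,s_\varepsilon]$, $r_\varepsilon\le D$, and $N\le D^2\ell_\tau(s_\varepsilon)/\varepsilon$.*

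*(b) For some $S\ge s_\varepsilon$, $\rho$ is nondecreasing on $(0,S]$, $r(S)\le D$, and $N\le2D\int_{s_\varepsilon}^S\ell_\tau(s)s^{-2}ds$.*

*(c) For some $S>0$, $r(S)\le D$ and $N\le2D^2\gamma(S)^2$, and either $S\ge s_\varepsilon$ or $\varepsilon\le c\kappa^{-2}\ell(\tau)R^2$.*

*In the hard instances, $h$ is the indicator of a fixed subspace, which is a hyperplane if $\tau=0$. In (a), the initial gap is $O(\kappa\varepsilon)$. In (c), $F$ is $\ell(\tau)/(5\kappa)$-strongly convex.*

Call $\rho$ *unimodal* if it is nondecreasing up to some $s_p\in(0,\infty]$ and nonincreasing afterwards. For concave $\ell$ this holds with $s_p=\infty$. For convex $\ell$ it holds because the sets $\{s:s\ge t\ell_\tau(s)\}$ are intervals. Our main result follows.

**Theorem 10.** *Suppose that $\rho$ is unimodal. For all $R,\varepsilon>0$, with a universal constant $C$,*

$$c\kappa^{-2}(1+N_{\rm near}+N_{\rm far})\le1+T^{\rm ran}_\varepsilon\le1+T_\varepsilon\le C(1+N_{\rm near}+N_{\rm far}).$$

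For convex $\ell$, the complexity splits into the classical rate and a burn-in.

**Theorem 11.** *Let $\ell$ be convex. If $\varepsilon\le c\kappa^{-2}\ell(\tau)R^2$, then both $1+T_\varepsilon$ and $1+T_\varepsilon^{\rm ran}$ are*

$$\Theta\left(R\sqrt{\ell(\tau)/\varepsilon}+B(R)\right).$$

*If $\mu\le\ell(\tau)/(5\kappa)$ and $\varepsilon\le c\kappa^{-2}\mu R^2$, then*

$$1+T_{\varepsilon,\mu}=\Theta\left(\sqrt{\ell(\tau)/\mu}\,\log(\mu R^2/\varepsilon)+B(R)\right).$$

*The implied constants depend only on $\kappa$.*

In the next two statements, $L_0$ and $L_1$ are the coefficients of $\ell$.

**Corollary 12.** *Let $\ell(s)=L_0+L_1s^\beta$ with $L_0,L_1,\beta>0$. Put $L=\ell(\tau)$, and let $\varepsilon\le c_\beta LR^2$ for a sufficiently small $c_\beta>0$. Then $1+T_\varepsilon$ and $1+T_\varepsilon^{\rm ran}$ are $\Theta_\beta(R\sqrt{L/\varepsilon}+X)$, where*

$$X=\begin{cases}R\,(L_1/\varepsilon^{1-\beta})^{1/(2-\beta)},&\beta<1,\\ L_1R,&\beta=1,\\ R^2L_1^{2/\beta}L^{2-2/\beta},&\beta>1.\end{cases}$$

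**Corollary 13.** *Let $\ell(s)=L_0+L_1s^\beta$, $\tau=0$ and $L_0=\varepsilon/R^2$, and let $X$, defined as above, be sufficiently large.*

*(i) If $\beta<1$, then $O_\beta(X^{(4-2\beta)/(4-\beta)})$ calls suffice for $h=0$. Minimization over a known hyperplane requires $\Omega_\beta(X)$ calls.*

*(ii) If $\beta=1$, minimization over a known hyperplane requires $\Omega(L_1R/\sqrt{\log(L_1R)})$ calls, even when the initial gap is $O(\varepsilon)$.*

For comparison with (ii), the unconstrained method of Vankov et al. (2025) takes $O((L_1R)^{2/3})$ iterations in this regime, each with a line search. No composite method can have an oracle bound of that order.

## 5 Conclusion

For convex or concave $\ell$, formula (1) gives the complexity of composite optimization within a factor $O(\kappa^2)$. Several questions remain. We do not claim tightness when $\rho$ is not unimodal, or for strongly convex problems when $\ell$ is not convex. The method needs a bound on $\|\nabla f(x^\star)\|$. Its constants and its number of proximal calls have not been optimized.

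## A Technical Proofs

### A.1 Proof of Lemma 2

Assume $m>0$, and let $\varphi=V(\cdot,q)\ge0$. Move from $p$ at unit speed in the direction $-\nabla\varphi(p)$. Let $m(t)$ be the norm of the change in the gradient. Then $m'(t)\le\ell(c+m(t))$ almost everywhere, so $r_c(m(t))\le t$. By time $r_c(m)$, the function $\varphi$ has decreased by at least

$$\int_0^{r_c(m)}\big(m-r_c^{-1}(t)\big)\,dt=P_c(m).$$

For the second inequality, follow the gradient flow of $\varphi$ from $p$. By convexity, $s(t)=\|\nabla\varphi\|$ is nonincreasing, so the flow exists for all time. Since $\dot\varphi=-s^2$ and $\varphi\ge0$, we have $s(t)\to0$. Also $\dot s\ge-\ell(c+s)s$, which gives $\frac d{dt}Q_c(s)\ge\dot\varphi$. Integration yields $Q_c(m)\le\varphi(p)$. ∎

### A.2 Proof of Lemma 3

Fix $\eta>0$, and put $p_\eta=w-\eta g$ and $e'=\min\{e,a^2/(64\eta)\}$. For $t\ge0$, define

$$y=\operatorname{prox}_{(\eta+t)h}(p_\eta),\qquad \xi=\frac{p_\eta-y}{\eta+t}\in\partial h(y),\qquad u=y+t\xi=w-\eta(g+\xi).$$

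If $\|\xi\|\le G$, then (3) and $H(u)\le h(y)+Gt\|\xi\|$ give the required subgradient inequality with error $t\|\xi\|(G-\|\xi\|)$.

If $\|\xi\|\le G$ at $t=0$, take $t=0$. Then $H(u)=h(u)$. Otherwise, monotonicity of $\partial h$ between $y$ and $x^\star$ gives

$$(\eta+t)\|\xi\|(\|\xi\|-\tau)\le(\|\xi\|+\tau)\|p_\eta-x^\star\|.$$

Hence $\|\xi\|\le G$ for large $t$. Since $\xi$ is continuous in $t$, doubling and bisection find in finitely many steps a $t$ with $\tau+s_\varepsilon/4\le\|\xi\|\le G$ and error at most $e'$.

Let $\bar u_\eta=\operatorname{prox}_{\eta H}(p_\eta)$. Adding the subgradient inequalities at $u$ and $\bar u_\eta$ gives $\|u-\bar u_\eta\|^2\le\eta e'\le(a/8)^2$. The norm of the proximal gradient mapping is nonincreasing in the step size, so $\|\bar u_{2\eta}-w\|\le2\|\bar u_\eta-w\|$.

Start from $\eta=a/(\|g\|+G)$, for which $\|u-w\|\le a$. Double $\eta$ until $\|u-w\|\ge a/4$ or $a\|g+\xi\|\le e$. This terminates because $\|g+\xi\|=\|u-w\|/\eta$. After each doubling, $\|u-w\|\le2(a/4+a/8)+a/8<a$. Finally, $\langle g+\xi,w-u\rangle=\|g+\xi\|\|u-w\|$, so either stopping condition gives the remaining inequality. ∎

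### A.3 Proof of Lemma 4

Put $m=\|q\|$ and $m_0=\delta/\alpha=s_j/1280$. Note that $L_j\ge\ell(G+s_j/2)$. We first show that

$$W\ge5\delta(\alpha m-\delta).\tag{4}$$

Let $c\ge\|\nabla f(p)\|$. Lemma 2, convexity of $P_c$ and the triangle inequality give

$$\bar V(p)\ge P_c(m)\ge r_c(m_0)(m-m_0)_+.$$

If $j<J$, take $p=x$ and $c=G+s_j/4$. Then $Ar_c(m_0)\ge Am_0/L_j\ge5\alpha\delta$. If $j=J$, take $p=x^\star$ and $c=\tau$. Then $m_0\ge S/2560$, so concavity gives $r(m_0)\ge r(S)/2560=5\delta$. This proves (4).

Next, average the linearizations of $f$ at $u$ and $w$, and apply Lemma 3. For every $p$,

$$F_G(p)\ge F_G(u)+\langle v+q,p-u\rangle+\bar V(p)-\tfrac12V(u,w)-e.$$

Here $V(u,w)\le\langle2q,u-w\rangle\le2ma$ and $\langle v+q,w-u\rangle\ge a\|v\|/4-e-ma$. Therefore

$$F_G(p)\ge F_G(u)+\langle v+q,p-w\rangle+\bar V(p)+a(\|v\|/4-2m)-2e.$$

Add this inequality at $p=x$ with weight $A$ and at $p=x^\star$ with weight $\alpha$. Applying (4) to half of $W$ gives

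$$(A+\alpha)(F_G(u)-F^\star)\le A(F_G(x)-F^\star)+\alpha\langle v+q,z-x^\star\rangle-\tfrac W2-\left(\tfrac b4-5\right)\delta^2.\tag{5}$$

Since $\alpha\|v+q\|\le b\delta$, Young's inequality gives the last claim of the lemma.

Convexity of $F_G$, inequality (5) and $\lambda b\le1/4$ give

$$\mathcal E^+-\mathcal E\le-\lambda\left[\tfrac W2+\left(\tfrac b4-5\right)\delta^2\right]+\tfrac12\lambda^2b^2\delta^2\le-\lambda\left[\tfrac W2+\left(\tfrac b8-5\right)\delta^2\right].$$

If $b\ge80$, this is at most $-\lambda b\delta^2/16=-\delta^2/64$. Otherwise $\lambda=1/320$, and it is at most $(5\delta^2-W/2)/320$. The remaining claims follow. ∎

### A.4 Proof of Lemma 5

In a quiet iteration, $\|v\|<80\delta/\alpha=s_j/16$. Since $\|\xi\|\le G$, we have $\|\nabla f(w)\|\le G+s_j/16$.

Suppose that $j\ge1$ and $A\ge5L_{j-1}\alpha_{j-1}^2$. Level $j-1$ was rejected, so $\|\nabla f(x)\|>G+s_j/8$. By Lemma 2,

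$$V(x,w)\ge Q_{G+s_j/16}(s_j/16)\ge\frac{s_j^2}{512L_{j-1}}.$$

As $\alpha_{j-1}s_j=2560\delta$, this gives $W\ge AV(x,w)/2\ge32000\delta^2$, a contradiction.

Now let $j=0$. Since $\alpha_0\varepsilon=r(S)^2/10>1.6\cdot10^7\delta^2$,

$$P_\tau(\|\nabla f(w)-\nabla f(x^\star)\|)\le V(x^\star,w)\le2W/\alpha_0<\varepsilon/128.$$

Concavity of $r$ gives $P_\tau(s_\varepsilon/8)\ge\varepsilon/128$. Thus $\|\nabla f(w)\|<\tau+s_\varepsilon/8$. Together with $\|v\|<s_0/16\le s_\varepsilon/16$, this proves the claim. ∎

### A.5 Proof of Theorem 6

At iteration $k$, Lemma 4 gives $\mathcal E\le R^2/2+k\delta^2/64$. So the stopping test implies $F_G(u)-F^\star\le\varepsilon$, and Lemma 3 gives $F_G(u)=F(u)$.

By Lemmas 4 and 5, the number of quiet iterations of level $j\ge1$ is at most

$$1+\frac{1600L_{j-1}\alpha_{j-1}^2}{\alpha_j}\le\frac{321\,r(S)L_{j-1}}{s_{j-1}}.$$

Here we used $r(S)\ge\rho(s_{j-1})\ge s_{j-1}/L_{j-1}$. The total over these levels is at most $n_1:=321\Sigma(S)$.

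Let $n_0$ count the quiet iterations of level $0$ before iteration $k$. Nonnegativity of $\mathcal E$ gives

$$k\le2(n_0+n_1)+32R^2/\delta^2.\tag{6}$$

Consider a quiet iteration of level $0$ with $n_0\ge n_1+R^2/\delta^2$. Then

$$R^2+(k+b^2+5)\delta^2\le(35n_0+6405)\delta^2\le(1+n_0/320)\alpha_0\varepsilon\le(A+\alpha)\varepsilon.$$

By Lemma 5, the algorithm stops there. Hence $n_0\le n_1+R^2/\delta^2+1$ throughout, and (6) bounds the number of iterations. Each iteration uses three gradients.

It remains to choose $S$. Write $I(S):=r(S)\int_{s_\varepsilon}^S\ell_\tau(s)s^{-2}ds$. We have $\Sigma(s_\varepsilon)=0$, and comparison of the sum with an integral gives

$$\Sigma(S)\le2r(S)^2\ell_\tau(s_\varepsilon)/\varepsilon+2I(S).\tag{7}$$

Let $M=R\sqrt{\ell_\tau(s_\varepsilon)/\varepsilon}$. If $R^2/r_\varepsilon^2\le M$, take $S=s_\varepsilon$. Otherwise, take an $S$ attaining $N_{\rm far}$ within a factor two. If $R^2/r(S)^2<M$, decrease $S$ until equality holds. This does not increase $I(S)$, and the first term in (7) is then at most $2M$. ∎

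### A.6 Proof of Corollary 7

For a target $N$, put $D=R/\sqrt N$. If $D\le r_\varepsilon$, the choice $S=s_\varepsilon$ costs $O(1+N)$. So assume $D>r_\varepsilon$.

For the first claim, take $N=1+R\sqrt{\ell(\tau)/\varepsilon}+R^2/r(\bar s)^2$ and $S=r^{-1}(D)\le\bar s$. All $L_j\le2\ell(\tau)$, so $\Sigma(S)\le4\ell(\tau)D^2/\varepsilon\le4N$. Now use $r(\bar s)\ge\bar s/(2\ell(\tau))$.

For convex $\ell$, the slope $(\ell_\tau(s)-\ell(\tau))/s$ is nondecreasing. Hence

$$\ell_\tau(s)\ge2\ell(\tau)\quad\Longrightarrow\quad1/\rho(s)\le2\gamma(s).\tag{8}$$

Take $N=1+R\sqrt{\ell(\tau)/\varepsilon}+B(R)$. By (2), $r(S)\le D$ implies $\gamma(S)\le N/R$. If $r\le D$ everywhere, then (8) shows that $\ell_\tau$ grows at most linearly. This would make $r$ unbounded. So some $S$ has $r(S)=D$.

We have $\ell_\tau(s_\varepsilon)/\varepsilon\le\rho(s_\varepsilon)^{-2}$ and $\ell_\tau(s)/s^2=r'(s)/\rho(s)^2$. Split both terms of (7) according to whether $\ell_\tau\le2\ell(\tau)$. Since $\gamma$ is nondecreasing and $1/s_\varepsilon\le D/\varepsilon$, (8) gives

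$$\Sigma(S)=O\big(D^2\ell(\tau)/\varepsilon+D^2\gamma(S)^2\big)=O(N).\qquad∎$$

### A.7 Proof of Theorem 8

In stage $i\ge0$, restart from the previous output with radius $R_i=2^{-i}R$ and accuracy $\mu R_i^2/8$. Strong convexity places the new output within $R_i/2$ of $x^\star$. There are $O(\log(\mu R^2/\varepsilon))$ stages. Apply Corollary 7 to each. Both forms of the burn-in sum geometrically, since $B(R/2)\le B(R)/2$. ∎

### A.8 Proof of Proposition 9

Let $K_i=\{z\in\mathbb R^n:z_i\ge\dots\ge z_n\ge0\}$. Consider a convex function $\Phi(z,t)$ on $\mathbb R^n\times\mathbb R$ that is nondecreasing in each $z_j$ and has a bounded, Lipschitz gradient. Let $\mu\in\{0,\ell(\tau)\}$, and suppose that $(z^\star,0)$ minimizes $\phi=\Phi+\mu\|z\|^2/2$. Put $g^\circ=\nabla\Phi(z^\star,0)$. We call these data a *chain* if the following hold.

- **(C1)** If $\mu=0$, then $\Phi$ is constant near $(z^\star,0)$. If $\mu>0$, then $\Phi$ does not depend on $t$.
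- **(C2)** Almost everywhere, $\|\nabla^2\Phi\|\le3\ell_\tau(5\|\nabla\Phi-g^\circ\|)$.
- **(C3)** For some $\zeta>0$, we have $\partial_{z_j}\Phi(z,t)=0$ whenever $j>i$ and $\operatorname{dist}(z,K_i)\le\zeta$.
- **(C4)** We have $\min\phi\le0$, and $\Phi(z,0)\ge\varepsilon$ whenever $z_n\ge0$.

**Lemma 14.** *A chain with $100\kappa\|z^\star\|\le R$ gives $T^{\rm ran}_\varepsilon\ge n$, on instances where $F$ is $\mu/(5\kappa)$-strongly convex.*

*Proof.* Let $\Phi_\eta$ be the convolution of $\Phi$ with a smooth probability density supported in the ball of radius $\eta<\zeta$. Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_j$. Define

$$z_j(x)=\langle u_j,x\rangle+(2n-2j+1)\eta\sqrt{1+\|x\|^2},$$

$$\hat\Phi(x,t)=\Phi_\eta(z(x),t),\qquad\hat\phi=\hat\Phi+\tfrac\mu2\|x\|^2.$$

These functions are smooth. They are convex because $\Phi_\eta$ is convex and nondecreasing in each $z_j$. As $\eta\to0$, uniformly in $d,U,x,t$,

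$$\nabla\hat\Phi=(U\nabla_z\Phi,\partial_t\Phi)+o(1),\qquad\|\nabla^2\hat\Phi\|\le3\ell_\tau(5\|\nabla\Phi-g^\circ\|)+o(1),$$

with $\nabla\Phi$ evaluated at $(z(x),t)$. This uses boundedness of $\nabla\Phi$ and uniform continuity of $\ell$ on bounded intervals.

By (C1), $\hat\phi$ has a minimizer $(\hat x,0)$ with $\hat x=Uz^\star+o(1)$ and value at most $o(1)$. Monotonicity of $\nabla\hat\Phi$ gives

$$\|\nabla\hat\phi(x,t)\|\ge\|\nabla\hat\Phi(x,t)-\nabla\hat\Phi(\hat x,0)\|\ge\|\nabla\Phi-g^\circ\|-o(1).$$

So for a sufficiently small fixed $\eta$, we have $\|\nabla^2\hat\phi\|\le5\ell_\tau(5\|\nabla\hat\phi\|)$ everywhere.

Following Anonymous (2027), add a coordinate with slope $\tau$:

$$f(x,t,y)=500\kappa\,\hat\phi\left(\frac x{50\kappa},\frac t{50\kappa}\right)+\tau y.$$

Let $h$ be the indicator of $\{t=y=0\}$, and start at the origin. Omit $y$ if $\tau=0$. With $s=\|\nabla_{x,t}f\|$,

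$$\|\nabla^2f\|\le\kappa^{-1}\ell(\tau+s/2)\le\ell(\max\{\tau,s\})\le\ell(\|\nabla f\|).$$

The middle inequality follows by treating $s\le2\tau$ and $s\ge2\tau$ separately. The minimizer $(50\kappa\hat x,0,0)$ has norm at most $R$, and its gradient has norm $\tau$. Thus Assumption 1 holds, and $F$ is $\mu/(5\kappa)$-strongly convex.

Now draw $U$ uniformly at random. The proximal oracle does not depend on $U$. If $|\langle u_j,x\rangle|\le\eta\|x\|$ for all $j\ge i$, then $z(x)\in K_i$. By (C3), the value and gradient there are unchanged when $z_{i+1},\dots,z_n$ are replaced by zero.

Simulate a method for $n-1$ calls, answering call $i$ with this truncated function. Query $i$ depends only on the method's random seed and on $u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. So $|\langle u_j,x\rangle|>\eta\|x\|$ has probability at most $1/(\eta^2(d-n))$. The same bound holds for $u_n$ and each candidate.

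For large $d$, with probability at least $3/4$ none of these events occurs. The simulation then coincides with the true run, and every candidate has $z_n\ge0$. By (C4), each candidate is infeasible or has gap at least $500\kappa(\varepsilon-o(1))>\varepsilon$. Hence the method fails with probability at least $3/4$ on some fixed $U$. ∎

The next construction smooths a maximum of affine functions with different slopes. The geometric averaging in it makes the later partial derivatives vanish exactly.

**Lemma 15.** *Let $\Lambda$ be continuous, positive and nondecreasing. Put $r_\Lambda(s)=\int_0^sdu/\Lambda(u)$ and $P_\Lambda(s)=\int_0^sr_\Lambda$. Let $E,\sigma_1,\dots,\sigma_n>0$ satisfy*

$$r_\Lambda(\sigma_1)\le E,\qquad\frac12\le\frac{\sigma_{j+1}}{\sigma_j}\le1-\frac{\bar\rho_j}{2E},\qquad\bar\rho_j:=\max_{s\le\sigma_j}\frac s{\Lambda(s)}.$$

*On $\Delta=\{g\ge0:\sum_jg_j/\sigma_j\le1\}$, define $y_k=\sum_{i\le\min\{k,n\}}2^{i-k}g_i$ and $\omega(g)=\sum_{k=1}^\infty P_\Lambda(y_k)$. Let*

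$$\Phi_0(z)=\max_{g\in\Delta}\{\langle z+8E\mathbf 1,g\rangle-\omega(g)\}.$$

*Then $\nabla^2\omega(g)\succeq\frac{4}{9\Lambda(2\|g\|)}I$, the function $\Phi_0$ satisfies (C3), and $\Phi_0(z)\ge6E\sigma_n$ when $z_n\ge0$. If $z_n>-6E$, the maximizer satisfies $\sum_jg_j/\sigma_j=1$.*

*Proof.* With $y_0=0$, we have $g_k=y_k-y_{k-1}/2$. So the linear map $g\mapsto y$ satisfies $\|y\|\ge\frac23\|g\|$. Also $y_k\le2\|g\|$. These two facts give the Hessian bound.

For $g\in\Delta$ and $k\ge j$, we have $y_k\le\max_{i\le\min\{k,n\}}2^{i-k}\sigma_i\le\sigma_j$ and $y_{k+1}\ge y_k/2$. Put

$$\pi_j:=\partial_j\omega=\sum_{k\ge j}2^{j-k}r_\Lambda(y_k)\in[0,2E].$$

Since $r_\Lambda(y)-r_\Lambda(y/2)\le\bar\rho_j$ for $y\le\sigma_j$,

$$\pi_j-\pi_{j+1}=\sum_{k\ge j}2^{j-k}\big(r_\Lambda(y_k)-r_\Lambda(y_{k+1})\big)\le2\bar\rho_j.$$

Let $g=\nabla\Phi_0(z)$ be the maximizer, and put $w_j=z_j+8E-\pi_j$. There is a multiplier $\nu\ge0$ with $\sigma_jw_j\le\nu$, and equality holds when $g_j>0$. If $z_n>-6E$, then $\nu>0$, so $\sum_jg_j/\sigma_j=1$.

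Suppose that $\operatorname{dist}(z,K_i)\le\zeta$ and $g_{j+1}>0$ for some $j\ge i$. Then

$$\frac{\sigma_{j+1}}{\sigma_j}\ge\frac{w_j}{w_{j+1}}\ge1-\frac{2\bar\rho_j+2\zeta}{6E-\zeta}.$$

For small $\zeta$ this contradicts the hypothesis, which proves (C3). Testing $g=\sigma_ne_n$ and using $\pi_n\le2E$ gives the bound on the value. ∎

We will use a standard consequence of strong monotonicity. Suppose that the function subtracted in such a maximum is strongly convex, with parameter at least $1/L$ near the maximizer. Then the maximizer is locally $L$-Lipschitz in $z$.

To prove the proposition, put $n=\lfloor N/(13200\kappa)^2\rfloor$. We may assume $n\ge1$. Then $n\le N/4$ and $D^2n\ge c\kappa^{-2}R^2$. By Lemma 14, it suffices to construct a chain with $\|z^\star\|\le132D\sqrt n$.

**Case (a).** Put $\rho_\varepsilon=\rho(s_\varepsilon)$ and $\theta=r_\varepsilon/D\le1$. The hypothesis gives $r_\varepsilon/n\ge4\theta^2\rho_\varepsilon$. Let $M$ be the Moreau envelope, with parameter $\rho_\varepsilon$, of

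$$M_0(z)=\max_{j\le n}\{\theta z_j+4r_\varepsilon-jr_\varepsilon/n\}.$$

Then $\|\nabla M\|\le\theta$, the gradient $\nabla M$ is $1/\rho_\varepsilon$-Lipschitz, and $M_0-r_\varepsilon/2\le M\le M_0$. Define $\chi(0)=0$ and $\chi'(y)=r^{-1}(\min\{y_+,r_\varepsilon\})$. Take

$$\Phi(z,t)=\chi(M(z)-t),\qquad\mu=0,\qquad z^\star=-5D\mathbf 1.$$

This function is nonnegative and vanishes near $(z^\star,0)$, so (C1) holds. We have $\chi'\le\|\nabla\Phi\|$ and $\chi'\le s_\varepsilon$. Monotonicity of $\rho$ bounds the local Lipschitz constant of $\nabla\Phi$ by

$$2\ell_\tau(\chi')+\chi'/\rho_\varepsilon\le3\ell_\tau(\chi'),$$

which gives (C2).

The proximal point defining $M(z)$ is within $\theta\rho_\varepsilon$ of $z$. Suppose $\operatorname{dist}(z,K_i)\le\zeta$ and $j>i$. At that proximal point, piece $j$ of $M_0$ minus piece $i$ is at most $2\theta(\zeta+\theta\rho_\varepsilon)-r_\varepsilon/n$. This is negative for small $\zeta$, which gives (C3).

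If $z_n\ge0$, then $\Phi(z,0)\ge\chi(2r_\varepsilon)\ge s_\varepsilon r_\varepsilon=\varepsilon$, which gives (C4). Finally, $\Phi(0,0)\le4\varepsilon$, so the resulting instance has initial gap $O(\kappa\varepsilon)$.

**Case (b).** Apply Lemma 15 with $\Lambda=\ell_\tau$, $E=D$, $\sigma_1=S$ and $\sigma_{j+1}=\sigma_j(1-\rho(\sigma_j)/(2D))$. Its hypotheses hold because $\rho$ is nondecreasing on $(0,S]$ and $\rho(S)\le D$. Moreover,

$$\int_{\sigma_{j+1}}^{\sigma_j}\frac{\ell_\tau(s)}{s^2}ds\le\frac{\sigma_j}{2D\sigma_{j+1}}\le\frac1D.$$

Since $n\le N/2$, it follows that $\sigma_n\ge s_\varepsilon$, and hence $6D\sigma_n\ge\varepsilon$. Also $\Phi_0\ge0$, and $\Phi_0$ vanishes near $z^\star=-9D\mathbf 1$. Thus $\Phi_0$ is a chain with $\mu=0$.

**Case (c).** Put $\mu=\ell(\tau)$. Replacing $S$ by $\max\{S,\mu D\}$ preserves the hypotheses, so assume $\mu D\le S$. We have $\sqrt n/D\le\gamma(S)$. Set

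$$\Lambda(s)=\frac{\sqrt n(S+s)}D,\qquad E=11D,\qquad\sigma_n=1000nS,\qquad\frac{\sigma_{j+1}}{\sigma_j}=1-\frac1{2\sqrt n}.$$

Then $\Lambda(s)\le\ell_\tau(S+s)$ and $\bar\rho_j\le D/\sqrt n$. Also $\log(2\sigma_1/S)\le\sqrt n+\log(2000n)\le10\sqrt n$. Consequently $r_\Lambda(\sigma_1)\le E$ and $r(2\sigma_1)\le E$, and Lemma 15 applies.

It remains to reduce the curvature near the minimizer without affecting (C3). Let $g^\circ$ minimize $\omega(g)-12E\mathbf 1^\top g+\|g\|^2/(2\mu)$ over $\Delta$. Since $\omega$ is coordinatewise nondecreasing, $g_j^\circ\le12E\mu\le132S$. Define

$$\psi(g)=\big[E\sigma_n+P_\tau(\|g-g^\circ\|)-4E\mathbf 1^\top g\big]_+,$$

$$\Phi(z)=\max_{g\in\Delta}\{\langle z+8E\mathbf 1,g\rangle-\omega(g)-\psi(g)\}.$$

The function $\psi$ is convex. On the face $\sum_jg_j/\sigma_j=1$, we have $\mathbf 1^\top g\ge\sigma_n$ and $\|g-g^\circ\|\le2\cdot\mathbf 1^\top g\le2\sigma_1$. Hence $P_\tau(\|g-g^\circ\|)\le2E\mathbf 1^\top g$ and $\psi=0$ there. By Lemma 15, $\Phi=\Phi_0$ on $\{z_n>-6E\}$. This gives (C3).

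The bracket defining $\psi$ is positive when $\mathbf 1^\top g<\sigma_n/4$, in particular near $g^\circ$. The optimality condition for $g^\circ$ therefore gives $\nabla\Phi(z^\star)=g^\circ$ at $z^\star=-g^\circ/\mu$. So $z^\star$ minimizes $\phi$, and $\|z^\star\|\le132D\sqrt n$.

For (C2), there are two regions. Where $\mathbf 1^\top g<\sigma_n/4$, we have $\nabla^2\psi\succeq I/\ell_\tau(\|g-g^\circ\|)$. Elsewhere, $\|g\|\ge250\sqrt nS$ while $\|g^\circ\|\le132\sqrt nS$. Thus $S+2\|g\|\le5\|g-g^\circ\|$, and

$$\nabla^2\omega\succeq\frac{4I}{9\ell_\tau(5\|g-g^\circ\|)}.$$

These bounds give (C2).

Finally, $\Phi(-12E\mathbf 1)\le-E\sigma_n$, so $\min\phi\le-E\sigma_n+72\mu E^2n\le0$. For $z_n\ge0$,

$$\Phi(z)\ge6E\sigma_n\ge DnS\ge\max\{S\,r(S),\ \ell(\tau)D^2n\}\ge\varepsilon.$$

This gives (C4) and completes the proof. ∎

### A.9 Proof of Theorem 10

The upper bound is Theorem 6.

Take $N=N_{\rm near}$ and $D=R/\sqrt N$. Then $D\ge r_\varepsilon$ and $N\le D^2\ell_\tau(s_\varepsilon)/\varepsilon$. If $s_\varepsilon\le s_p$, apply Proposition 9(a). Otherwise,

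$$\ell_\tau(s_\varepsilon)/\varepsilon\le\rho(s_\varepsilon)^{-2}=\gamma(s_\varepsilon)^2,$$

and case (c) applies with $S=s_\varepsilon$.

For $N_{\rm far}$, recall $I(S)$ from A.5. We have $I(s_\varepsilon)=0$, and Cauchy–Schwarz gives $I(S)\ge\log^2(S/s_\varepsilon)$. So some $S>s_\varepsilon$ satisfies $I(S)=R^2/r(S)^2=:N$. Then $D=r(S)$ and $N_{\rm far}\le2N$.

Split the integral defining $I(S)$ at $s_p$. If the part below $s_p$ contributes at least $N/2$, apply case (b) with $\min\{S,s_p\}$. Otherwise $S>s_p$, and $\rho\ge\rho(S)=1/\gamma(S)$ on the remaining part. Since $\ell_\tau(s)/s^2=r'(s)/\rho(s)^2$, we obtain $N/2\le D^2\gamma(S)^2$. Case (c) applies. ∎

### A.10 Proof of Theorem 11

The upper bounds are Corollary 7 and Theorem 8.

For any $S$ with $\gamma(S)>0$, the number $N=\min\{R\gamma(S),R^2/r(S)^2\}$ satisfies Proposition 9(c). This gives the term $B(R)$ in both statements, because those instances are $\ell(\tau)/(5\kappa)$-strongly convex.

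Since $r_\varepsilon^2\le\varepsilon/\ell(\tau)$, we have $N_{\rm near}\ge R\sqrt{\ell(\tau)/\varepsilon}$ in the stated range. Theorem 10 now completes the first statement.

For the second, we use the classical bound for quadratics (Nemirovski, 1994, Section 12; see also Anonymous, 2027, Theorem 17). If $L/\mu\ge4$ and $\varepsilon\le c\Delta_0$, every deterministic method needs $\Omega(\sqrt{L/\mu}\log(\Delta_0/\varepsilon))$ calls on some quadratic with spectrum in $[\mu,L]$ and initial gap at most $\Delta_0$. Take $L=\ell(\tau)$ and $\Delta_0=\mu R^2/2$. Adding $\tau y$ and the constraint $y=0$ places this quadratic in our class. ∎

### A.11 Proof of Corollary 12

All comparisons here have constants depending on $\beta$. We have $\kappa\le2^\beta$ and $\ell_\tau(s)\asymp L+L_1s^\beta$.

If $\beta<1$, then $r\asymp\rho$. Solving $s\,r(s)=\varepsilon$ gives $R/r_\varepsilon\asymp R\sqrt{L/\varepsilon}+X$, and $N_{\rm near}\asymp R/r_\varepsilon$. Also $\int_{s_\varepsilon}^\infty\ell_\tau(s)s^{-2}ds=O(1/r_\varepsilon)$. Choosing $r(S)=R$ gives $N_{\rm far}=O(R/r_\varepsilon)$. Apply Theorem 10.

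If $\beta=1$, then $\gamma\equiv L_1$ and $B(R)=L_1R$. Apply Theorem 11.

If $\beta>1$, put $s_c=(L/L_1)^{1/\beta}$. For $S\le s_c$, we have $\gamma(S)=O(L/s_c)$. For $S\ge s_c$, we have $r(S)\asymp s_c/L$, and $\gamma(S)\to\infty$. Thus $1+B(R)\asymp1+(RL/s_c)^2=1+X$. Apply Theorem 11. ∎

### A.12 Proof of Corollary 13

For (i), the estimate of $N_{\rm near}$ in A.11 needs only $\varepsilon\le LR^2$. It gives $N_{\rm near}=\Omega_\beta(X)$, and Proposition 9(a) gives the lower bound.

For the upper bound with $h=0$, run Algorithm 1 with $G=0$ and with $\ell(s_j)$ as the curvature bound of level $j$. In step 3, take $\xi=0$ and $u=w-ag/\|g\|$, or $u=w$ if $g=0$. Omit the test on $\xi$. Apart from that test, the analysis in A.3–A.5 needs only that the curvature bound of level $j$ be at least $\ell(G+s_j/2)$ and $\ell_\tau(s_j)$. So the first bound of Theorem 6 still holds. With $D=r(S)$,

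$$\Sigma(S)\le2D\int_{\varepsilon/D}^\infty\frac{\ell(s)}{s^2}ds=O_\beta\left(\frac{D^2}{R^2}+\Big(\frac{XD}R\Big)^{2-\beta}\right).$$

Take $N=X^{(4-2\beta)/(4-\beta)}$ and $D=R/\sqrt N$. If this $D$ is at most $r_\varepsilon$, take $S=s_\varepsilon$ instead. In both cases the cost is $O_\beta(N)$.

For (ii), put $K=\log(1+L_1^2R^2)\ge1$. Then $r(L_1\varepsilon)=K/L_1$, so $s_\varepsilon\le L_1\varepsilon$ and $r_\varepsilon\le K/L_1$. Also $\ell(s_\varepsilon)/\varepsilon\ge L_1/r_\varepsilon\ge L_1^2/K$. Therefore

$$N_{\rm near}\ge\min\{(L_1R/K)^2,\ L_1R/\sqrt K\},$$

and Proposition 9(a) gives the claim. ∎
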